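\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{algorithm, algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
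\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{\textbf{On the limits of statistical fairness as a substitute for representation-aware clustering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Representation-aware clustering asks that the representatives of every individual, specified by a graph $\calR$ on $N$ nodes, be spread evenly over $K$ clusters. An alternative is to extract protected groups from $\calR$ and balance only these groups. Gupta and Dukkipati showed, by a small example and by experiments, that natural choices of groups can fail. We determine how far this separation extends when the groups are chosen optimally. The \emph{share} of an individual is its number of representatives in its worst cluster, divided by the proportional number. On regular graphs of large degree $d$, the best average share that $o(N)$ groups can guarantee is $1/2$ for $K=2$, $4\sqrt{2/3}-3$ for $K=3$, and $1/(K(K-2))$ for $K\geq 4$. A sampling algorithm attains these values with $O(N/d)$ groups. For two clusters and an unlimited number of groups, the answer is $(2+\pi)/(4+\pi)$. The impossibility results are unconditional, and they hold on graphs that admit a perfectly fair clustering. We also give a representation-aware stochastic block model on which fair spectral clustering is inconsistent for every choice of groups, while representation-aware spectral clustering is consistent even with a rank-two approximation of $\calR$.
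\end{abstract}

\section{Introduction}
\label{sec:intro}

Fairness constraints for clustering may apply to populations or to individuals. A statistical constraint asks that each protected group be divided proportionally among the clusters \citep{Chierichetti}. The algorithms \textsc{UFairSC} and \textsc{NFairSC} add this constraint to spectral clustering \citep{Kleindessner}. \citet{GDa} proposed an individual-level constraint, in which a \emph{representation graph} $\calR$ lists the representatives of each node and every such list must be divided proportionally. They developed the corresponding algorithms \textsc{URepSC} and \textsc{NRepSC}, and proved that they are consistent under a representation-aware stochastic block model ($\calR$-SBM).

The individual-level constraint is worth its cost only if protected groups cannot do the same job. \citet{GDa} give two pieces of evidence that they cannot. Their Example~1.1 is a graph on $24$ nodes, with two natural groups, in which a statistically fair clustering leaves each node with one of its six representatives in one of the two clusters. Their experiments show that fair spectral clustering does poorly when the groups are found by spectral clustering of $\calR$. Both concern particular groups, and they leave open whether a better choice removes the gap. In this paper, we compute the gap that remains after the best choice.

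\subsection{Problem setting and applications}

A designer sees $\calR$ and partitions its nodes into protected groups. The groups are passed to a clustering algorithm, which returns $K$ clusters of equal size that split every group evenly. We ask how much representation the designer can promise to the individuals, whichever such clusters are returned.

This question arises when software for statistical fairness is reused for an individual-level requirement. It also arises when $\calR$ is confidential and only group labels are released, or when the same groups must serve for many similarity graphs. The worst case is realized by the standard algorithm. Any clustering that splits every group evenly is the output of \textsc{UFairSC} when the similarity graph consists of one clique on each cluster.

\subsection{Contributions and results}

Let $\calR$ be $d$-regular. The share $\sigma_i\in[0,1]$ of node $i$ is the least number of its representatives in any cluster, divided by $d/K$. Define
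\begin{equation}
\label{eq:tau}
\tau_2=\frac12,\qquad \tau_3=4\sqrt{\frac23}-3\approx 0.266,\qquad \tau_K=\frac{1}{K(K-2)}\quad (K\geq4).
\end{equation}
We make four contributions. The first three hold up to an arbitrarily small error when $d$ is large.

First, we construct graphs on which every choice of $o(N)$ groups permits a statistically fair clustering that gives almost every node a share of at most $\tau_K$ (Theorem~\ref{thm:lower}). The same graphs have a clustering in which every share is $1$. With five clusters, almost every individual can thus be held to one fifteenth of its proportional representation in some cluster.

Second, we show that no example can be stronger. For every regular graph, a sampling algorithm finds $O(N/d)$ groups for which all statistically fair clusterings have average share at least $\tau_K$ (Theorem~\ref{thm:upper}).

Third, for $K=2$ we remove the restriction on the number of groups. The optimal guarantee then becomes $(2+\pi)/(4+\pi)\approx0.720$, and groups of size two attain it (Theorem~\ref{thm:pairs}).

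Fourth, we prove a separation within the $\calR$-SBM. On an explicit instance, \textsc{UFairSC} and \textsc{NFairSC} miscluster at least $(1/8-o(1))N$ nodes for every choice of groups, even one made with knowledge of the ground truth. The representation-aware algorithms miscluster $o(N)$ nodes (Theorem~\ref{thm:sbm}).

Section~\ref{sec:constructions} describes the algorithm and the hard graphs. Section~\ref{sec:analysis} states and proves the theorems. The technical lemmas are proved in the appendix.

\subsection{Related results}

In classification, it is well known that statistical parity can hide unfair treatment of individuals and subgroups \citep{Dwork,Kearns}. In clustering, \citet{Anderson} study when a distributional notion of individual fairness implies group fairness, which is the opposite direction to ours. For representation graphs, the only comparisons we know are those in \citet{GDa,GDb}. None of them applies to every choice of groups.

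The closest mathematical results concern graph regularity. When $d$ is proportional to $N$, the weak regularity lemma of \citet{FK} yields groups that guarantee an average share of $1-\epsilon$, and their number depends only on $\epsilon$ and $d/N$. \citet{CF} show that a weak regular partition may need $2^{\Omega(1/\epsilon^2)}$ parts. In that setting the loss vanishes as the number of groups grows. We show that on general regular graphs it stops decreasing at a positive value, and we identify this value.

Our proofs borrow several known tools. The hard graphs are homology covers, whose Hamming geometry was used by \citet{AGS} and \citet{Khukhro} to construct coarse embeddings. The random labels that we place on them are locally a broadcast process on a tree \citep{EKPS}. Lemma~\ref{lem:net} is the standard enumeration of a dominant eigenspace \citep{ABS}, and the proof of Lemma~\ref{lem:nu} uses the nonnegativity of the energy distance \citep{SR}.

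\section{Notation and preliminaries}
\label{sec:prelim}

A representation graph $\calR$ is an undirected graph on a set $\calV$ of $N$ nodes, with a self-loop at every node. Its adjacency matrix is $\bfR$. The neighborhood $\calN(i)$ of node $i$ contains $i$, and we assume that $|\calN(i)|=d$ for all $i$. The number of clusters $K\geq2$ divides $N$. A \emph{clustering} is a map $f:\calV\to\Z_K$, and its clusters are $\calC_k=f^{-1}(k)$. Constants in $O(\cdot)$ may depend on $K$.

\subsection{Individual and statistical fairness}

The \emph{share} and the \emph{balance} of node $i$ are
\[
\sigma_i=\frac Kd\,\min_k|\calC_k\cap\calN(i)|,\qquad
\rho_i=\frac{\min_k|\calC_k\cap\calN(i)|}{\max_k|\calC_k\cap\calN(i)|}.
\]
We write $\bar\sigma(f)$ for the average of $\sigma_i$ over all nodes. The balance is the measure used by \citet{GDa}. We always have $\rho_i\leq\sigma_i$, and $\rho_i=\sigma_i/(2-\sigma_i)$ when $K=2$.

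We call $\calR$ \emph{feasible} if some clustering has $\sigma_i=1$ for all $i$. This is Assumption~4.1 of \citet{GDa}. By double counting, such a clustering has clusters of equal size.

\begin{definition}
A \emph{grouping} $\calP$ is a partition of $\calV$ into groups whose sizes are divisible by $K$. A clustering is \emph{$\calP$-fair} if every cluster contains a $1/K$ fraction of every group. The \emph{guarantee} of $\calP$ is
\[
\Sigma(\calR,\calP)=\min\{\bar\sigma(f): f\text{ is $\calP$-fair}\}.
\]
\end{definition}

Thus $\calP$-fairness is statistical fairness with clusters of equal size. The divisibility condition says exactly that a $\calP$-fair clustering exists.

\subsection{Spectral algorithms and the $\calR$-SBM}
\label{sec:spectral}

Fix a ground-truth clustering and probabilities $p\geq q\geq r\geq s$. The $\calR$-SBM draws the edges of a similarity graph $\calG$ independently. Two nodes adjacent in $\calR$ are joined with probability $p$ if they are in the same cluster, and $q$ otherwise. For nodes not adjacent in $\calR$, these probabilities are $r$ and $s$. Let $\mathbf A$, $\mathbf D$ and $\mathbf L=\mathbf D-\mathbf A$ be the adjacency, degree and Laplacian matrices of $\calG$.

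Each of the constrained spectral algorithms computes its embedding in a space $\mathrm{span}\{\one\}\oplus\calW$ with $\calW\subseteq\one^\perp$. For \textsc{UFairSC} and \textsc{NFairSC}, $\calW$ consists of the vectors that sum to zero on every group. For \textsc{URepSC} and \textsc{NRepSC}, $\calW=\{\bfv\perp\one:\bfR\bfv=\mathbf 0\}$. The approximate variants of the latter replace $\bfR$ by its best approximation of a given rank.

We need these algorithms only for $K=2$ and connected $\calG$. The first eigenvector is then constant. The unnormalized and normalized algorithms therefore apply $2$-means to the entries of a nonzero $\bfv\in\calW$ that minimizes, respectively,
\begin{equation}
\label{eq:rayleigh}
\frac{\bfv^\intercal\mathbf L\bfv}{\bfv^\intercal\bfv}
\qquad\text{or}\qquad
\frac{\bfv^\intercal\mathbf L\bfv}{\min_{c\in\mathbb R}\,(\bfv-c\one)^\intercal\mathbf D(\bfv-c\one)}.
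\end{equation}
We assume that this one-dimensional $2$-means problem is solved exactly, as it can be by sorting.

\subsection{Bounded differences}

We use the following inequality \citep{McDiarmid}. Let $Z$ be a function of $n$ independent variables, and suppose that changing one variable changes $Z$ by at most $b$. Then
\begin{equation}
\label{eq:bd}
\Prob(|Z-\E Z|>t)\leq2\exp\bigl(-t^2/(2nb^2)\bigr).
\end{equation}
The same bound holds if $Z$ is a function of independent uniform orderings of sets of total size $n$, and each transposition changes $Z$ by at most $b$.

\section{Sampled groups and hard representation graphs}
\label{sec:constructions}

\subsection{Groups sampled from neighborhoods}

Algorithm~\ref{alg:groups} forms each group from a small random part of one neighborhood. It runs in polynomial time and does not use the similarity graph. If node $j$ is first drawn in round $t$, we call $c(j)=c_t$ its \emph{center}.

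\begin{algorithm}[ht]
\caption{Neighborhood sampling}
\label{alg:groups}
\begin{algorithmic}[1]
\State \textbf{Input:} graph $\calR$, number of clusters $K$, accuracy $\eta\in(0,1)$, batch size $m\leq d$
\State Set $M=\lceil (N/m)\ln(1/\eta)\rceil$.
\State Independently for $t=1,\dots,M$, draw a uniform $c_t\in\calV$ and a uniform $m$-subset of $\calN(c_t)$.
\State Let $\calP_t$ consist of the nodes in the $t$-th subset that lie in no earlier subset.
\State Remove fewer than $K$ nodes from each $\calP_t$ so that its size is divisible by $K$.
\State Let $\calP_0$ consist of the removed nodes and the nodes that lie in no subset.
\State \textbf{Return:} the nonempty sets among $\calP_0,\dots,\calP_M$
\end{algorithmic}
\end{algorithm}

For $K=2$, the \emph{paired variant} of the algorithm goes on to split each group into pairs, using independent uniform perfect matchings.

\subsection{Hard representation graphs}
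\label{sec:hard}

Fix a multiple $d\geq4$ of $K$, an integer $g\geq 4$, and a prime $Q$. The construction has two stages. The first makes the graph feasible, and the second makes it hard for protected groups.

\paragraph{The base graph.}
There is a $(d-1)$-regular graph of girth at least $g$ \citep{ES}. By passing to its bipartite double cover, we may take it to be bipartite. By K\H{o}nig's theorem, its edges have a proper coloring with colors $1,\dots,d-1$. Replace each vertex $u$ by copies $(u,a)$ with $a\in\Z_K$. For each edge $uv$ of color $t$, with $u$ on the left, join $(u,a)$ to $(v,a+t)$. Let $\calB$ be a connected component of the result, with sides $B_0,B_1$ and edge set $E$.

The graph $\calB$ is $(d-1)$-regular and has girth at least $g$. On the closed neighborhood of $(u,a)$, the second coordinate takes the values $a,a+1,\dots,a+d-1$ or $a,a-1,\dots,a-d+1$. Each element of $\Z_K$ occurs $d/K$ times, so $\calB$ with self-loops is feasible.

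\paragraph{The cover.}
On the set $(B_0\cup B_1)\times\Z_Q^E$, join $(u,z)$ to $(v,z+\one_e)$ for each edge $e=uv$ of $\calB$ with $u\in B_0$. Thus $z$ records how often a walk has crossed each edge, with signs and modulo $Q$. Let $\calR(\calB,Q)$ be one connected component, with self-loops added.

We say that $(u,z)$ lies \emph{over} $u$. The projection to $\calB$ is a bijection on every closed neighborhood. Hence $\calR(\calB,Q)$ is $d$-regular and feasible. Replacing $z$ by $-z$ exchanges the roles of $B_0$ and $B_1$.

\section{Analysis}
\label{sec:analysis}

\subsection{Main results}

\begin{theorem}[Limit of statistical fairness]
\label{thm:lower}
For every $K\geq2$ and $\epsilon>0$, there are $\delta>0$ and $d_0$ with the following property. For every $d\geq d_0$ divisible by $K$, there is a feasible $d$-regular representation graph such that, for every grouping $\calP$ with at most $\delta N$ groups, some $\calP$-fair clustering has
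\[
\sigma_i\leq\tau_K+\epsilon\qquad\text{for at least $(1-\epsilon)N$ nodes $i$.}
\]
In particular, $\Sigma(\calR,\calP)\leq\tau_K+2\epsilon$.
\end{theorem}

\begin{theorem}[Matching guarantee]
\label{thm:upper}
For every $K\geq2$ and $\epsilon>0$, there are $C$ and $d_0$ with the following property. On every $d$-regular representation graph with $d\geq d_0$, Algorithm~\ref{alg:groups} with suitable $\eta$ and $m$ returns a grouping $\calP$ with at most $CN/d$ groups. With probability at least $1-\epsilon$,
\[
\Sigma(\calR,\calP)\geq\tau_K-\epsilon.
\]
\end{theorem}

\begin{theorem}[Any number of groups]
\label{thm:pairs}
Let $K=2$ and $\epsilon>0$. The following hold for all sufficiently large even $d$.
\begin{enumerate}
\item[(i)] There is a feasible $d$-regular representation graph on which every grouping satisfies
\[
\Sigma(\calR,\calP)\leq\frac{2+\pi}{4+\pi}+\epsilon.
\]
\item[(ii)] On every $d$-regular representation graph, with probability at least $1-\epsilon$, the paired variant of Algorithm~\ref{alg:groups} with suitable $\eta$ and $m$ returns a grouping with
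\[
\Sigma(\calR,\calP)\geq\frac{2+\pi}{4+\pi}-\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Separation under the $\calR$-SBM]
\label{thm:sbm}
Let $K=2$, and fix $p\geq q\geq r\geq s$ with
\[
0<p+r-q-s<(p-r)/2,
\]
for example $(p,q,r,s)=(0.7,0.6,0.2,0.1)$. For every $N=4^{k+1}$, there are an $N/2$-regular representation graph and a ground-truth clustering with all shares equal to $1$, such that the following hold with probability $1-o(1)$ as $N\to\infty$.
\begin{enumerate}
\item[(i)] \textsc{URepSC}, \textsc{NRepSC}, and their approximate variants of any rank at least two, miscluster $o(N)$ nodes.
\item[(ii)] Simultaneously for all partitions of $\calV$ into protected groups that are not all singletons, \textsc{UFairSC} and \textsc{NFairSC} miscluster at least $(1/8-o(1))N$ nodes.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

The constants $C$ and $\delta$ do not depend on $d$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore show that the optimal worst-case guarantee with $P$ groups equals $\tau_K+o(1)$ throughout the range $N/d\ll P\ll N$.

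Below this range nothing can be guaranteed. Let $\calR$ consist of $N/d$ disjoint cliques, and consider the fractional assignments of cliques to clusters that split each of the $P$ groups evenly. They form a nonempty polytope with $N/d+KP$ equality constraints. A vertex has at most that many nonzero coordinates, so it splits at most $KP$ cliques. Keep the unsplit cliques, and use the remaining nodes of each group to complete a $\calP$-fair clustering. Nodes in unsplit cliques have share zero, so $\Sigma(\calR,\calP)\leq KPd/N$.

For $K=2$, the first two theorems are also sharp for the average balance, which is the measure in the experiments of \citet{GDa}. The map $\sigma\mapsto\sigma/(2-\sigma)$ is increasing and convex. By Jensen's inequality, Algorithm~\ref{alg:groups} guarantees an average balance of $1/3-O(\epsilon)$. On the hard graphs, almost every node can be held to a balance of $1/3+O(\epsilon)$.

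The hard graphs are very sparse, since $N$ is exponential in the size of $\calB$. Some sparsity is necessary, by the weak regularity lemma. Theorem~\ref{thm:sbm} concerns a different obstruction, which occurs in dense graphs. There the groups would have to suppress the communities of $\calR$ while leaving the ground truth visible, and no partition does both.

\subsection{Proof of Theorems \ref{thm:lower}--\ref{thm:sbm}}

A \emph{test} is a map $h:\calV\to\Z_K$. It names, for each individual, a cluster from which an adversary tries to exclude its representatives. The \emph{profile} of node $j$ is the probability vector
\[
\phi^h_j(k)=\frac1d\,|\{i\in\calN(j):h(i)=k\}|.
\]
Counting the adjacent pairs $(i,j)$ with $f(j)=h(i)$ in two ways gives
\begin{equation}
\label{eq:dual}
\bar\sigma(f)=\min_h\ \frac KN\sum_{j\in\calV}\phi_j^h(f(j)).
\end{equation}

In Algorithm~\ref{alg:groups}, $h(c(j))$ is a sample from the profile of $j$, and fairness forces $f$ to be uniform among nodes with the same sample. This suggests a game at a single node. The adversary sees a profile and one sample from it. It must answer with a cluster whose difference from the sample is uniform, and it pays the weight of that cluster in the profile. The first lemma shows that the value of this game is $\tau_K/K$.

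\begin{lemma}
\label{lem:game}
\leavevmode
\begin{enumerate}
\item[(i)] There is $\alpha\in(0,1)$ such that $\psi(\phi,k)=\min\{\phi(k)-\alpha,\ \min_l\phi(l)\}$ satisfies
\[
\alpha+K\sum_k\phi(k)\,\psi(\phi,k)\geq\tau_K
\]
for every probability vector $\phi$ on $\Z_K$.
\item[(ii)] There are a random probability vector $\Phi$ on $\Z_K$ and a $\Z_K$-valued map $F$ with the following properties. With positive probability, $\Phi$ has at least two nonzero entries. If $X$ and $X'$ are conditionally independent samples from $\Phi$, then $F(\Phi,X)-X$ is uniform on $\Z_K$, and $\Prob(F(\Phi,X)=X')=\tau_K/K$.
\end{enumerate}
\end{lemma}

We show that the adversary can play strategy (ii) on the hard graphs against every grouping with few groups, and that Algorithm~\ref{alg:groups} enforces bound (i) against every test.

\subsubsection{Proof of Theorem \ref{thm:lower}}

For nodes $j=(u,z)$ and $j'=(u',z')$ of $\calR(\calB,Q)$, let $E(j,j')\subseteq E$ be the support of $z'-z$. We call $|E(j,j')|$ the \emph{distance} between them.

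\begin{lemma}
\label{lem:cover}
Let $j\neq j'$ lie over $u$ and $u'$.
\begin{enumerate}
\item[(i)] If $u\neq u'$, then $E(j,j')$ contains an edge at $u$ and an edge at $u'$.
\item[(ii)] Either $E(j,j')$ contains a cycle of $\calB$, or $u\neq u'$ and $E(j,j')$ is a path from $u$ to $u'$ whose lift joins $j$ to $j'$.
\end{enumerate}
\end{lemma}

\paragraph{Parameters.}
Fix a small $\eta>0$. Choose a multiple $n\geq1/\eta$ of $K$ and a prime $Q\geq2K/\eta$. We regard $\Phi$ from Lemma~\ref{lem:game} as a distribution on the integers $0,\dots,K-1$, and set
\[
\kappa=\E\max_{\chi}\Bigl|\sum_{k=0}^{K-1}\Phi(k)\chi(k)\Bigr|,
\]
where $\chi$ ranges over the nontrivial characters of $\Z_Q$. These characters are injective because $Q$ is prime, so $\kappa<1$. Choose $L\geq4$ with $Q\kappa^{L/2-2}\leq\eta$, take $g>2L$, and set $\delta=\eta/n^2$. None of these choices depends on $d$. Let $d\geq\eta^{-2}$ and $\calR=\calR(\calB,Q)$, and fix a grouping $\calP$ with at most $\delta N$ groups.

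\paragraph{Cutting the groups into pieces.}
Call a set of $n$ nodes \emph{spread} if all its pairwise distances exceed $L$. Call it \emph{tight} if all its nodes are within distance $L$ of one of them, the \emph{root}. Every set of at least $n^2$ nodes contains a spread or a tight set. Indeed, take a maximal subset with pairwise distances greater than $L$. If it has fewer than $n$ nodes, one of the balls of radius $L$ around them contains more than $n$ nodes.

For each group and each side of $\calB$, repeatedly remove a spread or tight set from the nodes of that group over that side. We call the removed sets \emph{pieces}. Fewer than $2n^2$ nodes remain in each group, and hence at most $2\eta N$ in total.

Give each node $j$ a \emph{parent} $c(j)\in\calN(j)\setminus\{j\}$. A non-root node of a tight piece is joined to the root by the lifted path of Lemma~\ref{lem:cover}, and its parent is the next node on that path. All other parents are arbitrary.

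\paragraph{A random clustering.}
We assign clusters to the nodes over $B_0$. The nodes over $B_1$ are treated symmetrically and independently.

For each $u\in B_0$, draw an independent copy $\Phi_u$ of $\Phi$. For each edge $e$ at $u$, draw $X_e\in\{0,\dots,K-1\}$ from $\Phi_u$, conditionally independently. We call $\Phi_u$ and these $X_e$ the \emph{variables at $u$}. Let $\xi$ be an independent uniform element of $\Z_Q$, and label every node by
\[
\ell(v,z)=\xi+\sum_{e\in E}X_ez_e\in\Z_Q .
\]
Because of $\xi$, any single label is uniform and independent of all the $\Phi_u$ and $X_e$. For $i$ over $B_1$, represent $\ell(i)$ in $\{0,\dots,Q-1\}$, and let $h(i)$ be its residue modulo $K$. If $j$ lies over $u\in B_0$ and is joined to its parent by a lift of the edge $e$, define
\begin{equation}
\label{eq:f}
f(j)=h(c(j))+F(\Phi_u,X_e)-X_e\in\Z_K.
\end{equation}

\begin{lemma}
\label{lem:pieces}
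If $j\neq j'$ belong to the same piece and neither is a root, then $\Prob(f(j)=f(j'))\leq1/K+2\eta$.
\end{lemma}

\paragraph{The shares under $f$.}
Fix $i$ over $B_1$. With probability at least $1-\eta$, the representative of $\ell(i)$ lies in $[K,Q-K]$. Condition on such a value of $\ell(i)$. Let $j\neq i$ be a neighbor of $i$ whose parent is not $i$. Suppose that $j$ lies over $u$, and let $e$ and $e'$ be the distinct edges at $u$ whose lifts lead from $j$ to $c(j)$ and to $i$. Then $\ell(c(j))=\ell(i)+X_e-X_{e'}$, and no reduction modulo $Q$ occurs. By \eqref{eq:f},
\[
f(j)-h(i)=F(\Phi_u,X_e)-X_{e'}.
\]
Distinct neighbors of $i$ lie over distinct vertices. The events $f(j)=h(i)$ for these neighbors are therefore independent, and each has probability $\tau_K/K$.

Let $n_i$ be the number of nodes whose parent is $i$. The standard deviation of a binomial variable with at most $d$ trials is at most $\sqrt d$. Since $\sigma_i\leq1$ always, we get
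\[
\E(\sigma_i-\tau_K)_+\leq\eta+\frac{K(1+n_i)}{d}+\frac K{\sqrt d}.
\]
The same holds for $i$ over $B_0$. As $\sum_in_i=N$,
\begin{equation}
\label{eq:excess}
\E\sum_i(\sigma_i-\tau_K)_+=O(\eta N).
\end{equation}

\paragraph{Making $f$ exactly fair.}
Let $x_k$ be the fraction of a given piece that lies in cluster $k$. At most $3n$ ordered pairs from the piece are excluded in Lemma~\ref{lem:pieces}, so
\[
\E\sum_k\Bigl(x_k-\frac1K\Bigr)^2=\frac1{n^2}\sum_{j,j'}\Prob(f(j)=f(j'))-\frac1K\leq\frac3n+2\eta\leq5\eta.
\]
By the Cauchy--Schwarz inequality, the piece can be split evenly by reassigning $O(\sqrt\eta\,n)$ nodes in expectation. Do this in every piece. The number of remaining nodes in each group is divisible by $K$, and we split them evenly as well.

The result is $\calP$-fair, and it differs from $f$ on $O(\sqrt\eta\,N)$ nodes in expectation. Reassigning one node changes at most $d$ shares, each by at most $K/d$. By \eqref{eq:excess}, some outcome therefore has $\sum_i(\sigma_i-\tau_K)_+=O(\sqrt\eta\,N)$. For small $\eta$ this is at most $\epsilon^2N$, and Markov's inequality completes the proof. \qed

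\subsubsection{Proof of Theorem \ref{thm:upper}}

There are $K^N$ tests, but they produce far fewer essentially different profiles. This allows a union bound over the randomness of the algorithm.

\begin{lemma}
\label{lem:net}
For every $\eta\in(0,1)$, there is a set $\calH$ of tests with $\ln|\calH|\leq C_1(K,\eta)\,N/d$, such that every test $h$ has an $h'\in\calH$ with $\sum_j\|\phi_j^h-\phi_j^{h'}\|_2\leq\eta N$.
\end{lemma}

\begin{lemma}
\label{lem:sample}
For every $\eta\in(0,1)$, there are $\gamma\in(0,1)$ and $d_0$, depending only on $K$ and $\eta$, with the following property. Let $d\geq d_0$, run Algorithm~\ref{alg:groups} with $m=\lfloor\gamma d\rfloor$, and fix any function $\psi$ with $|\psi|\leq2$. With probability at least $1-\eta$, we have $|\calP_0|\leq3\eta N$ and, for all $h\in\calH$,
\[
\Bigl|\sum_{j\notin\calP_0}\psi\bigl(\phi^h_j,h(c(j))\bigr)-\sum_{j\in\calV}\sum_k\phi^h_j(k)\,\psi(\phi_j^h,k)\Bigr|\leq5\eta N.
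\]
\end{lemma}

With this choice of $m$, the number of groups is at most $M+1\leq CN/d$. Take $\psi$ from Lemma~\ref{lem:game}(i), and assume the event of Lemma~\ref{lem:sample}. Let $f$ be $\calP$-fair and $h\in\calH$. For $j\notin\calP_0$, the definition of $\psi$ gives
\[
\phi^h_j(f(j))\geq\alpha\,\one\{f(j)=h(c(j))\}+\psi\bigl(\phi_j^h,h(c(j))\bigr).
\]
The center is constant on each $\calP_t$ with $t\geq1$, so the indicators sum to exactly $(N-|\calP_0|)/K$. Summing over $j$ and applying Lemma~\ref{lem:game}(i) yields
\[
\frac KN\sum_j\phi_j^h(f(j))\geq\tau_K-O(\eta).
\]
Lemma~\ref{lem:net} extends this to all tests with a further loss of $K\eta$. By \eqref{eq:dual}, $\bar\sigma(f)\geq\tau_K-O(\eta)$, and we take $\eta$ small. \qed

\subsubsection{Proof of Theorem \ref{thm:pairs}}

We now let $f$ and $h$ take the values $\pm1$, and write $a^h=\bfR h/d\in[-1,1]^N$. Then $\sigma_i=1-|(\bfR f)_i|/d$, so $1-\bar\sigma(f)=\max_h\frac1N\sum_jf(j)a_j^h$. If all groups are pairs, maximizing over the $\calP$-fair clusterings gives
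\begin{equation}
\label{eq:pairs}
1-\Sigma(\calR,\calP)=\frac1N\max_hW_h,\qquad\text{where}\quad W_h=\sum_{\{j,j'\}\in\calP}|a_j^h-a_{j'}^h|.
\end{equation}
Both parts of the theorem use the same measure. Let $\beta=4/(4+\pi)$, and note that $1-\beta/2=(2+\pi)/(4+\pi)$. Let $\nu$ have density $\beta(1+b^2)^{-2}$ on $(-1,1)$ and an atom of mass $\beta/4$ at each of $\pm1$.

\begin{lemma}
\label{lem:nu}
The measure $\nu$ is a symmetric probability measure, and
\begin{equation}
\label{eq:equalizer}
\int|a-b|\,(1+ab)\,d\nu(b)=\beta\qquad\text{for all }a\in[-1,1].
\end{equation}
Moreover, let $G(a)=\int|a-b|(1+b)\,d\nu(b)$. For $a\in[-1,1]$, we have $0\leq G(a)\leq2$ and
\begin{equation}
\label{eq:G}
\tfrac{1+a}2\,G(a)+\tfrac{1-a}2\,G(-a)=\beta.
\end{equation}
If $Y$ and $Y'$ are independent and identically distributed in $[-1,1]$, then $\E|Y-Y'|\leq2\,\E G(Y)-\beta$.
\end{lemma}

\paragraph{Part (i).}
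Take $\calR=\calR(\calB,2)$. Splitting groups into pairs can only increase $\Sigma$, so we may assume that all groups are pairs. We construct a random test.

For each $u\in B_0$, independently, let $t_u$ be the absolute value of a sample from $\nu$. Given these, draw independent signs $\zeta_e$, where $\zeta_e$ has mean $t_u$ if $e$ is an edge at $u$. With an independent fair sign $\xi$, put $\ell(v,z)=\xi\prod_e\zeta_e^{z_e}$. Set $h=\ell$ on the nodes over $B_1$, and set $Y_j=t_u\ell(j)$ for $j$ over $u\in B_0$. Define $h$ over $B_0$ and $Y_j$ over $B_1$ by an independent symmetric construction. For $j$ over $u\in B_0$,
\[
a_j^h=\frac1d\Bigl(h(j)+\ell(j)\sum_{e\ni u}\zeta_e\Bigr).
\]
It follows that $\E|a_j^h-Y_j|\leq3/\sqrt d$, and the same holds over $B_1$.

Consider a pair $j,j'$ over $u,u'$. Condition on all the variables $t_w$, and let $\theta$ be the conditional mean of the product of the two signs that define $Y_j$ and $Y_{j'}$. The conditional mean of $|Y_j-Y_{j'}|$ is
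\begin{equation}
\label{eq:cond}
\tfrac{1+\theta}2\,|t_u-t_{u'}|+\tfrac{1-\theta}2\,(t_u+t_{u'}),
\end{equation}
which is nonincreasing in $\theta$. If $u$ and $u'$ are on opposite sides, then $\theta=0$. If both are in $B_0$, then $\theta=\prod_{w\in B_0}t_w^{\deg(w)}$, where $\deg(w)$ is the degree of $w$ in $E(j,j')$. The case of $B_1$ is symmetric.

Suppose first that $u\neq u'$. Then $t_u$ and $t_{u'}$ are independent, and $\theta\leq t_ut_{u'}$ by Lemma~\ref{lem:cover}(i). Substituting this bound in \eqref{eq:cond} and using the symmetry of $\nu$,
\[
\E|Y_j-Y_{j'}|\geq\iint|a-b|\,(1+ab)\,d\nu(a)\,d\nu(b)=\beta.
\]
Suppose next that $u=u'$. Then \eqref{eq:cond} equals $(1-\theta)t_u\geq t_u-\theta$. Taking $a=0$ in \eqref{eq:equalizer} shows that $\E t_u=\beta$. By Lemma~\ref{lem:cover}(ii), $E(j,j')$ contains a cycle, which has at least $g/2$ vertices on each side. Hence $\E\theta\leq\beta^{g/2}$.

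In both cases, $\E|a_j^h-a_{j'}^h|\geq\beta-\beta^{g/2}-6/\sqrt d$. There are $N/2$ pairs, so \eqref{eq:pairs} proves (i) when $g$ and $d$ are large.

\paragraph{Part (ii).}
Apply Lemma~\ref{lem:sample} to the function $\psi(\phi_j^h,k)=G(k\,a_j^h)$, where $k=\pm1$. Condition on groups for which its conclusion holds. By \eqref{eq:G}, every $h\in\calH$ satisfies
\[
\sum_{j\notin\calP_0}G\bigl(h(c(j))\,a_j^h\bigr)\leq(\beta+5\eta)N.
\]
Consider a nonempty group $\calP_t$ with $t\geq1$, of size $n$. Let $Y$ and $Y'$ be independent uniform draws from the numbers $h(c_t)a_j^h$ with $j\in\calP_t$. By Lemma~\ref{lem:nu}, the expected contribution of its random matching to $W_h$ is
\[
\frac n2\cdot\frac n{n-1}\,\E|Y-Y'|\leq\frac n2\,\E|Y-Y'|+2\leq\sum_{j\in\calP_t}\Bigl(G\bigl(h(c_t)a_j^h\bigr)-\frac\beta2\Bigr)+2.
\]
The group $\calP_0$ contributes at most $3\eta N$, and $M\leq\eta N$ for large $d$. Thus $\E W_h\leq(\beta/2+O(\eta))N$.

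Generate each matching by pairing consecutive elements of a uniform ordering. A transposition changes $W_h$ by at most $4$. By \eqref{eq:bd}, $W_h$ exceeds its mean by more than $\eta N$ with probability at most $2e^{-\eta^2N/32}$. Since $N\geq d$, this is below $\eta/|\calH|$ for large $d$. With probability at least $1-2\eta$ overall, we therefore have $W_h\leq(\beta/2+O(\eta))N$ for all $h\in\calH$. Lemma~\ref{lem:net} extends the bound to all tests, and \eqref{eq:pairs} proves (ii). \qed

\subsubsection{Proof of Theorem \ref{thm:sbm}}

In this proof, inner products, vector norms and set sizes are normalized. Thus $\ip{\bfv}{\bfy}=\bfv^\intercal\bfy/N$, and $|S|$ is the fraction of nodes in $S$.

\paragraph{The instance.}
Let $\calC_1$ and $\calC_2$ be the two halves of $\calV$, and split $\calC_1$ into equal parts $S_1$ and $S_2$. Put $\bfx=\one_{\calC_1}-\one_{\calC_2}$ and $\bfa=\one_{S_1}-\one_{S_2}$. With $\mathbf J_4$ the $4\times4$ all-ones matrix, define
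\[
\bfH=(2\mathbf I_4-\mathbf J_4)^{\otimes k}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\bfR=\frac12\left[\one\one^\intercal+\bfa\bfa^\intercal+\begin{pmatrix}\mathbf 0&\bfH\\ \bfH&\bfH\end{pmatrix}\right].
\]
The matrix $\bfH$ is symmetric of order $N/2$. It has entries $\pm1$, unit diagonal, zero row sums and spectral norm $\sqrt N$. Hence $\bfR$ is a symmetric zero-one matrix with unit diagonal, and each node has $N/4$ representatives in each of the ground-truth clusters $\calC_1$ and $\calC_2$.

Set $b_0=p+r-q-s$ and $b_1=(p-r)/2$, so that $0<b_0<b_1$. Define
\[
\calQ(\bfv)=\frac{b_0}4\ip{\bfv}{\bfx}^2+b_1\ip{\bfv}{\bfa}^2 .
\]

\begin{lemma}
\label{lem:form}
With probability $1-o(1)$, the graph $\calG$ is connected and the following holds uniformly over all nonzero subspaces $\calW\subseteq\one^\perp$. A unit vector $\bfv\in\calW$ that minimizes either quotient in \eqref{eq:rayleigh} maximizes $\calQ$ over the unit vectors of $\calW$ up to an additive $o(1)$.
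\end{lemma}

Assume this event, and let $\bfv$ be the unit vector used by the algorithm. Write $\omega(t)=\sqrt{t(1-t)}$. Splitting $\calV$ into $S$ and its complement has $2$-means cost $1-\ip{\bfv}{\one_S}^2/\omega(|S|)^2$. So there is a number $\lambda\in(0,1]$ such that
\begin{equation}
\label{eq:means}
|\ip{\bfv}{\one_S}|\leq\lambda\,\omega(|S|)\quad\text{for all }S\subseteq\calV,\quad\text{with equality for the returned clusters.}
\end{equation}

\paragraph{Part (i).}
The matrix $\bfR$ is within $O(\sqrt N)$ in spectral norm of the rank-two matrix $\frac12(\one\one^\intercal+\bfa\bfa^\intercal)$. The same is then true of its best approximation of any rank at least two. Hence $\ip{\bfy}{\bfa}=O(N^{-1/2})$ for every unit $\bfy\in\calW$. Also $\bfx\in\calW$, since $\bfR\bfx=\mathbf 0$ and truncating the spectrum can only enlarge the kernel.

Lemma~\ref{lem:form} now shows that $\bfv$ is within $o(1)$ of $\pm\bfx$. The optimal $2$-means cost is therefore $o(1)$, and $\bfx$ is within $o(1)$ of a vector that is constant on each returned cluster. This proves (i).

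\paragraph{Part (ii).}
Suppose that (ii) fails. Then there are a constant $\delta<1/8$ and a sequence of instances and partitions, with $N\to\infty$, for which a returned cluster $U$ satisfies $|U\triangle\calC_1|\leq\delta$. Choose the sign of $\bfv$ so that $\ip{\bfv}{\one_U}=\lambda\,\omega(|U|)$.

The orthogonal projection $\Pi$ onto $\calW$ subtracts the mean within each group. Put $\bfy_1=\Pi\one_{S_1}$ and $\bfy_2=-\Pi\one_{S_2}$. Whatever the groups are, both vectors are nonnegative on $S_1$ and nonpositive on $S_2$. Their Gram matrix $\Gamma$ has nonnegative entries, because $\ip{\bfy_1}{\bfy_2}=\ip{\one_{S_1}}{\bfy_2}\geq0$. For $\bfy\in\calW$,
\[
\calQ(\bfy)=\sum_{i,j=1}^2\Lambda_{ij}\ip{\bfy}{\bfy_i}\ip{\bfy}{\bfy_j},\qquad
\Lambda=\begin{pmatrix}b_1+b_0&b_1-b_0\\ b_1-b_0&b_1+b_0\end{pmatrix}.
\]
Let $T=\operatorname{trace}\Gamma$. After passing to a subsequence, one of two cases holds.

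\emph{Case 1: $T$ is bounded away from zero.}
The nonzero eigenvalues of $\calQ$ on $\calW$ are those of $\Lambda\Gamma$. This matrix has trace at least $(b_1+b_0)T$ and determinant at most $b_0b_1T^2$. Its two eigenvalues are nonnegative, and they therefore differ by at least $(b_1-b_0)T$. By Lemma~\ref{lem:form}, $\bfv$ is within $o(1)$ of a leading unit eigenvector $\bfv^*$.

The entries of $\Lambda\Gamma$ are nonnegative. By the Perron--Frobenius theorem, $\bfv^*$ or $-\bfv^*$ is a nonnegative combination of $\bfy_1$ and $\bfy_2$. Hence $\bfv^*\leq0$ on $S_i$ for some $i\in\{1,2\}$. With $U'=U\setminus S_i$, inequality \eqref{eq:means} gives
\[
\lambda\,\omega(|U|)\leq\ip{\bfv}{\one_{U'}}+o(1)\leq\lambda\,\omega(|U'|)+o(1).
\]
Here $\lambda$ is bounded away from zero, because $\calQ(\bfv)$ is, and $\calQ(\bfv)=O(\lambda^2)$ by \eqref{eq:means}. On the other hand, $|U|\leq\frac12+\delta$, $|U'|\leq\frac14+\delta$ and $|U|-|U'|\geq\frac14-\delta$. Therefore
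\[
\omega(|U|)^2-\omega(|U'|)^2=(|U|-|U'|)(1-|U|-|U'|)\geq\bigl(\tfrac14-\delta\bigr)\bigl(\tfrac14-2\delta\bigr)>0,
\]
which is a contradiction.

\emph{Case 2: $T\to0$.}
The vector $\bfy=\Pi\one_{\calC_1}=\bfy_1-\bfy_2$ has entries in $[-1,1]$ and norm $o(1)$. Applying \eqref{eq:means} to its level sets, and then Jensen's inequality, gives
\[
|\ip{\bfv}{\one_{\calC_1}}|=|\ip{\bfv}{\bfy}|\leq\lambda\int_0^1\Bigl(\sqrt{|\{\bfy>t\}|}+\sqrt{|\{\bfy<-t\}|}\Bigr)dt\leq2\lambda\|\bfy\|^{1/2}=o(\lambda).
\]
Write $\one_U=\one_{\calC_1}+\one_{U\setminus\calC_1}-\one_{\calC_1\setminus U}$, apply \eqref{eq:means}, and divide by $\lambda$. Since $\omega$ is concave,
\[
\omega(|U|)\leq\omega(|U\setminus\calC_1|)+\omega(|\calC_1\setminus U|)+o(1)\leq2\,\omega(\delta/2)+o(1).
\]
But $\omega(|U|)\geq\omega(3/8)=2\,\omega(1/16)>2\,\omega(\delta/2)$. This contradiction proves (ii). \qed

\section{Conclusion}

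We have determined how much individual representation can be secured through protected groups. A positive share is always attainable on regular graphs of large degree, but with $o(N)$ groups its optimal value decays as $K^{-2}$. For two clusters, more than a quarter of the proportional share can be lost on average even when the groups are optimally chosen pairs. Two directions remain open.

\paragraph{Other constants.}
We have not determined the optimal share for $K\geq3$ with an unlimited number of groups. Our results are sharp for the average balance only when $K=2$ and there are $o(N)$ groups. For $K=2$ with any number of groups, Theorem~\ref{thm:pairs} places the optimal average balance between $(2+\pi)/(6+\pi)$ and $(2+\pi)/(4+\pi)$.

\paragraph{Density and cluster sizes.}
The first three theorems concern clusters of equal size, and their sharpness refers to the worst case over all $N$ for a given degree. It would be interesting to find the exact guarantees for unequal clusters, and for degrees $d=N^c$ with $0<c<1$.

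\appendix

\section{Proof of technical lemmas}

\subsection{Proof of Lemma \ref{lem:game}}

Define $(\alpha,w)$ to be
\[
\Bigl(\frac12,\ \frac12\Bigr)\ \text{ if }K=2,\qquad
\Bigl(2-2\sqrt{\tfrac23},\ 1-\sqrt{\tfrac23}\Bigr)\ \text{ if }K=3,\qquad
\Bigl(\frac2{K(K-2)},\ 0\Bigr)\ \text{ if }K\geq4,
\]
and put $\mu=(K-2)\alpha^2/4$. In each case, substitution gives
\begin{gather}
\frac1K-\alpha\geq-\mu,\qquad \alpha-K\mu=\tau_K, \label{eq:dualcheck}\\
(1-w)\Bigl(1-\frac{(K-2)\alpha}2\Bigr)=1-\frac1K,\qquad w+(1-w)K\mu=\tau_K. \label{eq:primalcheck}
\end{gather}

(i) Let $\phi_1\leq\dots\leq\phi_K$ be the entries of $\phi$, and let $\Psi=\sum_k\phi_k\min\{\phi_k-\alpha,\phi_1\}$. If $\phi_K-\alpha\leq\phi_1$, then
\[
\Psi=\sum_k\phi_k^2-\alpha\geq\frac1K-\alpha\geq-\mu.
\]
Otherwise, the first and last terms of $\Psi$ sum to $\phi_1(\phi_1+\phi_K-\alpha)\geq0$. Each of the other $K-2$ terms is at least $\min\{\phi_k(\phi_k-\alpha),0\}\geq-\alpha^2/4$. So $\Psi\geq-\mu$ in both cases, and \eqref{eq:dualcheck} proves (i).

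(ii) With probability $w$, let $\Phi$ be uniform. Otherwise, choose a uniformly random ordered pair of distinct clusters, called \emph{empty} and \emph{heavy}. Give them masses $0$ and $1-(K-2)\alpha/2$, and give every other cluster mass $\alpha/2$. Let $F(\Phi,X)$ be the empty cluster if $\Phi$ is of the second kind and $X$ is heavy. In all other cases, let $F(\Phi,X)=X$.

By \eqref{eq:primalcheck}, $F\neq X$ with probability $1-1/K$. Given this event, $(X,F)$ is a uniform pair of distinct clusters. Hence $F-X$ is uniform on $\Z_K$. Finally,
\[
\Prob(F=X')=\E\,\Phi(F)=\frac wK+(1-w)(K-2)\frac{\alpha^2}4=\frac{\tau_K}K. 
\]
\qed

\subsection{Proof of Lemma \ref{lem:cover}}

Write $j=(u,z)$ and $j'=(u',z')$, and orient the edges of $\calB$ from $B_0$ to $B_1$. The two nodes are joined by a walk, and $z'-z$ is the net flow of its projection to $\calB$, modulo $Q$. If $u=u'$, this flow is nonzero and is conserved at every vertex. If $u\neq u'$, it has one unit of excess or deficit at $u$ and at $u'$, and it is conserved elsewhere. This proves (i).

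The flow cannot be conserved at a vertex of degree one in its support. Suppose that the support is a forest. It is nonempty, and each of its components has at least two leaves. So $u\neq u'$, and the support is a single path from $u$ to $u'$. Conservation forces $z'-z$ to be the unit flow along this path. The lift of the path that starts at $j$ therefore ends at $j'$. \qed

\subsection{Proof of Lemma \ref{lem:pieces}}

By symmetry, assume that $j$ and $j'$ lie over $u,u'\in B_0$.

\emph{Tight pieces.}
The paths from the root to $j$ and $j'$ project to distinct paths in $\calB$ of length at most $L$. Assume that the path to $j$ is at least as long as the path to $j'$. Since $g>2L$, a path of length at most $L$ is determined by its endpoints. If the projected path to $j'$ visited $u$, it would thus contain the projected path to $j$ and be strictly longer. So it avoids $u$. The projected path from the root to $c(j)$ avoids $u$ as well.

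Condition on the label of the root and on the variables at all vertices other than $u$. Following the two paths from the root, we see that this determines $h(c(j))$ and $f(j')$. It does not change the law of the variables at $u$, because the label of the root is independent of all the $\Phi_w$ and $X_e$. By \eqref{eq:f} and Lemma~\ref{lem:game}(ii), $f(j)$ is conditionally uniform. Hence $\Prob(f(j)=f(j'))=1/K$.

\emph{Spread pieces.}
By Lemma~\ref{lem:cover}, $E(j,j')$ contains a cycle or is a path with more than $L$ edges. It therefore meets at least $L/2-2$ vertices of $B_0\setminus\{u,u'\}$.

Condition on the variables at $u$ and $u'$. The difference $\ell(j')-\ell(j)=\sum_eX_e(z_e'-z_e)$ is then a constant plus a sum of independent contributions, one from each other vertex $w\in B_0$. Let $\chi$ be a nontrivial character of $\Z_Q$. If an edge $e$ at $w$ has $z_e'\neq z_e$, then $x\mapsto\chi((z'_e-z_e)x)$ is nontrivial, because $Q$ is prime. The $X_e$ at $w$ are independent given $\Phi_w$, so the contribution of $w$ has Fourier coefficient at $\chi$ of modulus at most $\kappa$.

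All nontrivial Fourier coefficients of $\ell(j')-\ell(j)$ thus have modulus at most $\kappa^{L/2-2}$. By Fourier inversion, its law is within $Q\kappa^{L/2-2}\leq\eta$ of uniform in total variation. The label $\ell(j)$ is uniform and independent of this difference, so $(\ell(j),\ell(j'))$ is within $\eta$ of uniform on $\Z_Q^2$.

Under our conditioning, $f(j)$ is a function of $\ell(j)$ that takes each value at most $\lceil Q/K\rceil$ times, and $f(j')$ is a function of $\ell(j')$. Therefore
\[
\Prob(f(j)=f(j'))\leq\frac1K+\frac1Q+\eta\leq\frac1K+2\eta.
\]
\qed

\subsection{Proof of Lemma \ref{lem:net}}

Let $\Theta_h\in\{0,1\}^{N\times K}$ be the indicator matrix of $h$. The rows of $\bfR\Theta_h/d$ are the profiles. Measure $N\times K$ matrices by their Frobenius norm divided by $\sqrt N$, so that $\Theta_h$ has norm one.

The matrix $\bfR/d$ has spectral norm one, and its squared eigenvalues sum to $N/d$. At most $16N/(d\eta^2)$ eigenvalues therefore exceed $\eta/4$ in absolute value. Let $\mathbf T$ be the part of $\bfR/d$ that corresponds to them. The matrices $\mathbf T\Theta_h$ lie in the unit ball of a space of dimension at most $16KN/(d\eta^2)$.

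Let $\calH$ be a maximal set of tests for which these matrices are more than $\eta/2$ apart. Comparing volumes gives
\[
\ln|\calH|\leq\frac{16KN}{d\eta^2}\,\ln\Bigl(1+\frac4\eta\Bigr).
\]
By maximality, each $h$ has an $h'\in\calH$ such that $\bfR(\Theta_h-\Theta_{h'})/d$ has norm at most $\eta/2+2\cdot\eta/4=\eta$. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sample}}

For each $c\in\calN(j)$, a given round has center $c$ and draws $j$ with probability $m/(Nd)$. So $j$ is never drawn with probability $(1-m/N)^M\leq\eta$. Given that it is drawn, $c(j)$ is uniform on $\calN(j)$.

Let $Z_0$ count the nodes that are never drawn. For $h\in\calH$, let $Z_h$ be the sum of $\psi(\phi_j^h,h(c(j)))$ over all drawn nodes. Then $\E Z_0\leq\eta N$, and $\E Z_h$ is within $2\eta N$ of the double sum in the lemma.

Changing one round affects only the nodes in its old and new subsets. It thus changes $Z_0$ and each $Z_h$ by at most $8m$. Since $M\leq(N/m)\ln(e/\eta)$, inequality \eqref{eq:bd} shows that all these variables are within $\eta N$ of their means, except with probability at most
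\[
2(|\calH|+1)\exp\Bigl(-\frac{\eta^2N}{128\,\gamma d\,\ln(e/\eta)}\Bigr).
\]
By Lemma~\ref{lem:net} and $N/d\geq1$, this is at most $\eta$ when $\gamma=\gamma(K,\eta)$ is small.

Finally, choose $d_0$ so that $m\geq K\ln(e/\eta)/\eta$. Step~5 of the algorithm then removes at most $KM\leq\eta N$ nodes. Hence $|\calP_0|\leq3\eta N$, and the removal changes each $Z_h$ by at most $2\eta N$. The three errors in $Z_h$ add up to $5\eta N$. \qed

\subsection{Proof of Lemma \ref{lem:nu}}

Substitute $b=\tan y$ with $|y|\leq\pi/4$, so that $(1+b^2)^{-2}\,db=\cos^2y\,dy$. The total mass of $\nu$ is $\beta(\frac\pi4+\frac12)+\frac\beta2=1$. With $a=\tan x$ and $|x|\leq\pi/4$,
\[
\int_{-1}^1\frac{|a-b|\,(1+ab)}{(1+b^2)^2}\,db=\frac1{2\cos^2x}\int_{-\pi/4}^{\pi/4}|\sin2(x-y)|\,dy=\frac{1+a^2}2,
\]
because the last integral is over a full period and equals one. The two atoms contribute $\beta(1-a^2)/2$ to the integral in \eqref{eq:equalizer}, and the density contributes $\beta(1+a^2)/2$. This proves \eqref{eq:equalizer}.

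By symmetry, $(1+b)\,d\nu(b)$ is a probability measure, so $0\leq G\leq2$. Also $G(-a)=\int|a-b|(1-b)\,d\nu(b)$. Since $(1+a)(1+b)+(1-a)(1-b)=2(1+ab)$, identity \eqref{eq:G} follows from \eqref{eq:equalizer}.

Let $Z$ and $Z'$ have law $(1+b)\,d\nu(b)$, independently of each other and of $Y,Y'$. Symmetry and \eqref{eq:equalizer} give $\E|Z-Z'|=\beta$. Writing $|y-z|=\int(\one\{y\leq t\}-\one\{z\leq t\})^2dt$, we obtain
\[
2\,\E|Y-Z|-\E|Y-Y'|-\E|Z-Z'|=2\int\bigl(\Prob(Y\leq t)-\Prob(Z\leq t)\bigr)^2dt\geq0.
\]
As $\E|Y-Z|=\E G(Y)$, this is the last claim. \qed

\subsection{Proof of Lemma \ref{lem:form}}

Put $\bar p=(p+q+r+s)/4>0$. For $i\neq j$, the entry $\E A_{ij}$ equals $r+(p-r)R_{ij}$ within a cluster and $s+(q-s)R_{ij}$ across clusters. Since $\|\bfH\|=\sqrt N$, we have in spectral norm
\[
\E\mathbf A=\bar p\,\one\one^\intercal+\frac{b_0}4\,\bfx\bfx^\intercal+b_1\bfa\bfa^\intercal+O(\sqrt N),\qquad \E\mathbf D=(\bar pN-p)\,\mathbf I.
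\]
With probability $1-o(1)$, both $\|\mathbf A-\E\mathbf A\|$ and $\|\mathbf D-\E\mathbf D\|$ are $O(\sqrt{N\ln N})$ \citep[Lemmas~4.5 and~4.6]{GDa}. On this event, uniformly over $\bfv\perp\one$ with $\bfv^\intercal\bfv=N$,
\[
\bfv^\intercal\mathbf L\bfv=N^2\bigl(\bar p-\calQ(\bfv)+o(1)\bigr),\qquad
\min_c\,(\bfv-c\one)^\intercal\mathbf D(\bfv-c\one)=N^2\bigl(\bar p+o(1)\bigr).
\]
This proves the claim about both quotients, for all $\calW$ at once.

The vectors $\bfx$ and $\bfa$ are orthogonal, with squared normalized norms $1$ and $1/2$. Hence $\calQ(\bfv)\leq\max\{b_0/4,\,b_1/2\}=(p-r)/4$. The hypothesis $b_0<b_1$ forces $q>0$, so this bound is smaller than $\bar p$. Thus $\mathbf L$ is positive definite on $\one^\perp$ for large $N$, and $\calG$ is connected. \qed

\end{document}
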